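\documentclass[a4paper]{llncs}

\usepackage{amsmath,amssymb}

\renewcommand{\emptyset}{\varnothing}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\FSet}{\mathbb{F}}
\newcommand{\ISet}{\mathbb{I}}
\newcommand{\RSet}{\mathbb{R}}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\sol}{sol}

\title{A Short Proof of the Consistency Enforced by\\
  HC4revise on Trees of Gapless Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  The HC4revise procedure narrows the domains of a numerical constraint
  by sweeping its expression tree twice. Goualard and Granvilliers have
  stated that this makes the decomposed constraint directional bounds
  consistent (repeated variables being renamed apart), and bounds
  consistent if no variable is repeated. A direct proof is given here,
  which examines one node of the tree and uses no fixed-point theory. It
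  applies to exact projections, with or without outward rounding. The
  first statement is obtained for all operators. The second one is false
  as printed when division is allowed. It is obtained for \emph{gapless}
  operators, which include all those that are continuous on a convex
  domain, and these are shown to be exactly the operators for which it
  is true.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Freuder~\cite{Freuder} showed that local consistency is enough to solve
a discrete constraint network shaped as a tree. Dechter and
Pearl~\cite{DechterPearl} introduced directional consistency, with which
such a network is made arc consistent by one pass towards the root and
one pass back. Over the reals, domains are intervals, and arc
consistency gives way to \emph{bounds consistency}~\cite{Lhomme}, which
solvers enforce on the primitive constraints obtained by decomposing
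each expression.

The procedure HC4revise of Benhamou et al.~\cite{HC4} carries out the
two passes directly on the expression tree; van Emden~\cite{vanEmden}
likened it to the first cycle of a two-phase propagation over the
primitives. Goualard and Granvilliers~\cite[Prop.~2]{GG} then described
its result: the decomposition is directional bounds consistent, and it
is bounds consistent if the constraint is \emph{admissible}, meaning
that no variable occurs twice in it. Their proof is the only one we know
of. It expresses HC4revise as two runs of a generic directional
algorithm on two partitions of the variables, introduces the greatest
common fixed-point of the projection operators, and argues by cases that
no operator has to be applied again.

This paper gives a simpler proof, which needs no partitions, no
auxiliary algorithm and no fixed-point. It rests on two facts: revising
a primitive does not change its set of solutions, and rounding outward
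commutes with the intersection of an interval and a domain that overlap.
The first fact is classical. It underlies the idempotence of
narrowing~\cite{BenhamouOlder} and the commutation of the projections of
a constraint~\cite{Apt}. The overall plan is that of the discrete
two-pass argument~\cite{Freuder,DechterPearl}. No result from these
works or from~\cite{GG} is assumed.

One correction to the statement is unavoidable. No condition on the
operators is given in~\cite{GG}, yet the claim of bounds consistency
fails for $1/x=y$. We prove it for operators that we call
\emph{gapless}, among which are all those occurring in the examples and
benchmarks of~\cite{GG}, and we show that it fails for every other
operator. That gaps are harmful to interval propagation is well known:
see the interval convex relations of Benhamou and
Older~\cite{BenhamouOlder}, and the continuity assumptions under which
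Araya et al.~\cite{Araya} study optimal narrowing of an undecomposed
constraint.

Definitions are gathered in Section~\ref{sec:local}. The procedure and
the complete proof are given in Section~\ref{sec:main}.
Section~\ref{sec:analysis} shows that the hypotheses cannot be dropped,
and settles the case of division. Section~\ref{sec:discussion} compares
the two proofs.

\section{Local Consistency on Continuous Domains}\label{sec:local}

Let $\FSet$ be a closed subset of $\RSet$ containing $0$: the finite
floating-point numbers, or $\RSet$ itself for exact arithmetic. An
\emph{interval} is any convex subset of $\RSet$. The set $\ISet$ of
\emph{domains} consists of $\emptyset$ and of the closed intervals whose
finite bounds are in $\FSet$. The smallest domain containing a set
$A\subseteq\RSet$ is written $\hull(A)$. A \emph{box} $D$ gives a domain
$D[x]$ to each variable $x$.

For a constraint $c$, let $\sol(c,D)$ be the set of assignments of the
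variables of $c$ that satisfy $c$ and take their values in $D$. The
\emph{projection} $\Pi(c,D,x)$ is the set of values of $x$ in these
assignments.

\begin{definition}[Bounds consistency]\label{def:bc}
  A variable $x$ of $c$ is \emph{bounds consistent} for $c$ in $D$ if
  $D[x]=\hull(\Pi(c,D,x))$. A system is bounds consistent in $D$ if this
  holds for each of its constraints $c$ and each variable $x$ of $c$.
\end{definition}

The hull of the projection is always a subinterval of $D[x]$. The
equality therefore says that it contains both bounds of $D[x]$, which is
the wording of~\cite[Def.~4]{GG}; it also makes sense for empty and
unbounded domains.

\begin{definition}[Directional bounds consistency]
  Let $\prec$ be a strict partial ordering of the variables. A system is
  \emph{directional bounds consistent} for $\prec$ in $D$ if, for each
  of its constraints $c$, every variable that is $\prec$-minimal among
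  those of $c$ is bounds consistent for $c$ in $D$.
\end{definition}

To \emph{revise $c$ on $x$} is to perform the assignment
\begin{equation*}
  D[x]\gets\hull(\Pi(c,D,x)).
\end{equation*}
This is the operation ReviseBounds of~\cite[Eq.~(1)]{GG}, rounded
outward. The new domain lies between $\Pi(c,D,x)$ and the old one, so
that
\begin{equation}\label{eq:invariance}
  \text{revising $c$ on any of its variables leaves $\sol(c,D)$ unchanged.}
\end{equation}

\section{The Consistency Enforced by HC4revise}\label{sec:main}

We first describe the procedure, then isolate the one property of
intervals that is needed, and finally prove the result.

\subsection{HC4revise: Two Sweeps over a Tree}

A constraint $C$ is a relation between expressions built from
\emph{operators}, which are real functions, possibly partial, of
$k\geq1$ arguments. A constant is either part of an operator or a leaf
treated like a variable. As prescribed in~\cite[Sect.~3.3]{GG}, if a
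variable is repeated, each occurrence receives its own copy, with the
same initial domain. No copy is made when $C$ is admissible.

Each operator node $f$ of the tree is given a fresh variable $\alpha$
and a \emph{primitive}
\begin{equation*}
  c_\alpha\colon\quad f(x_1,\dots,x_k)=\alpha,
\end{equation*}
where the $x_i$ are the variables of its children. We call them the
\emph{inputs} of the primitive, and $\alpha$ its \emph{output}. The
relation at the root is a primitive with inputs only. These primitives
form the \emph{decomposition} $\Delta_C$. For the example $2x=z-y^2$
of~\cite{GG}, they are
\begin{equation*}
  2x=\alpha_1,\qquad y^2=\alpha_2,\qquad z-\alpha_2=\alpha_3,\qquad
  \alpha_1=\alpha_3 .
\end{equation*}
Every variable is an input of exactly one primitive. Fresh variables
start with the domain $\RSet$, although the proof below allows any
initial domain. HC4revise then proceeds as follows:
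\begin{itemize}
\item the \emph{forward sweep} visits the operator nodes, children
  first, and revises each $c_\alpha$ on its output;
\item the \emph{backward sweep} visits the root and the operator nodes,
  parents first, and revises each primitive on all its inputs, in any
  order.
\end{itemize}
If a domain becomes empty, the procedure stops and returns the box in
which all domains are empty. Otherwise, let $D'$ be the box after the
forward sweep, and let
\begin{equation*}
  J_\alpha=f(D'[x_1]\times\dots\times D'[x_k])
\end{equation*}
be the exact set of values of the operator of $c_\alpha$ on that box.

\subsection{Gapless Operators}

\begin{definition}[Gapless set, gapless operator]\label{def:gapless}
  A set $J\subseteq\RSet$ is \emph{gapless} if $\hull(P\cap J)=P$ for
  every domain $P\subseteq\hull(J)$ that meets $J$. An operator is
  gapless if it maps every box onto a gapless set.
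\end{definition}

\begin{lemma}\label{lem:interval}
  Every interval $J$ is gapless.
\end{lemma}
\begin{proof}
  Take $P$ as in the definition and $m\in P\cap J$. The domain
  $H=\hull(P\cap J)$ is included in $P$. Suppose that some $t\in P$ is
  outside $H$, say $t<a=\min H$, the other side being symmetric. Since
  $t\in\hull(J)$, the domain $[a,+\infty)$ does not contain $J$, so
  there is $s\in J$ with $s<a$. Then $\max(s,t)$ belongs to both
  $[t,m]\subseteq P$ and $[s,m]\subseteq J$. It is thus a point of $H$
  smaller than $a$, which is absurd.\qed
\end{proof}

A continuous function maps convex sets onto intervals. Hence \emph{every
operator that is continuous on a convex domain of definition is
gapless}. This covers $+$, $-$, $\times$, positive integer powers,
division by a nonzero constant, $\exp$, $\log$, $\sqrt{\cdot}$, $\sin$,
$\cos$, $|\cdot|$, $\min$ and $\max$.

\subsection{Directional Consistency and Bounds Consistency}

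\begin{proposition}[Consistency after the two sweeps]\label{prop:main}
  Let $C$ be a constraint, $\Delta_C$ its decomposition with repeated
  variables renamed apart, and $D''$ the box returned by HC4revise from
  a box $D$.
  \begin{enumerate}
  \item Every input of every primitive is bounds consistent for that
    primitive in $D''$. Hence $\Delta_C$ is directional bounds
    consistent in $D''$ for any ordering in which children precede their
    parent, such as the ordering $\gamma'_C$ of~\cite{GG}.
  \item If the operators of $C$ are gapless, or merely if the sets
    $J_\alpha$ of this run are, then $\Delta_C$ is bounds consistent
    in $D''$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Both points are trivial if the domains of $D''$ are empty, so assume
  that they are not. Fix a primitive $c$, and let $S$ be its set of
  solutions in the current box when the backward sweep reaches it.

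  \emph{Inputs.} By~\eqref{eq:invariance}, the revisions of $c$ preserve
  $S$, and they give each input the hull of the corresponding projection
  of $S$. In particular, $S\neq\emptyset$. No variable of $c$ is
  modified afterwards, because the backward sweep assigns each domain
  only once, and treats the output of $c$ before its inputs. Thus
  $\sol(c,D'')=S$, and every input is bounds consistent. As an output is
  never minimal in its primitive, the first point follows.

  \emph{Output.} Let $c=c_\alpha$ and $P=D''[\alpha]$. The inputs of $c$
  have their domains of $D'$ when the forward sweep reaches $c$, so
  $P\subseteq D'[\alpha]\subseteq\hull(J_\alpha)$. They still have them
  when the backward sweep reaches $c$, and $\alpha$ then has the domain
  $P$, so the values of $\alpha$ in $S$ are those of $P\cap J_\alpha$.
  Whatever the operator, we have obtained
  \begin{equation}\label{eq:output}
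    P\subseteq\hull(J_\alpha)\qquad\text{and}\qquad
    \Pi(c_\alpha,D'',\alpha)=P\cap J_\alpha\neq\emptyset .
  \end{equation}
  If $J_\alpha$ is gapless, the hull of this projection is $P$, which is
  the second point.\qed
\end{proof}

\section{Theoretical Analysis of the Hypotheses}\label{sec:analysis}

The proof is now complete. This section checks that it loses nothing
with respect to the statement in~\cite{GG}. All the bounds in the
examples are assumed to be in $\FSet$.

\subsection{Operators with Gaps}

\begin{example}\label{ex:division}
  Consider the admissible constraint $1/x=y$, decomposed into
  $1/x=\alpha$ and $\alpha=y$, with $D[x]=[-1,1]$ and $D[y]=[0,2]$. We
  have $J_\alpha=(-\infty,-1]\cup[1,+\infty)$, and so
  $D'[\alpha]=\RSet$. The backward sweep gives
  $D''[\alpha]=D''[y]=[0,2]$, and then $D''[x]=[1/2,1]$. The projection
  of $1/x=\alpha$ on $\alpha$ is now $[1,2]$: the box $D''$ is not
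  bounds consistent.
\end{example}

The second point of~\cite[Prop.~2]{GG} thus needs a hypothesis on the
operators. Ours is the weakest possible.

\begin{proposition}[Exact scope of bounds consistency]\label{prop:scope}
  Let $\mathcal{O}$ be a set of operators. HC4revise makes $\Delta_C$
  bounds consistent, for every admissible constraint $C$ built from
  $\mathcal{O}$ and every initial box, if and only if all the operators
  in $\mathcal{O}$ are gapless.
\end{proposition}
\begin{proof}
  The condition is sufficient by Prop.~\ref{prop:main}. Conversely, let
  $f\in\mathcal{O}$ map a box $B$ onto a set $J$, and let
  $P\subseteq\hull(J)$ be a domain meeting $J$ with
  $\hull(P\cap J)\neq P$. Apply HC4revise to $f(x_1,\dots,x_k)=y$ on
  $B\times P$. The output $\alpha$ of $f$ receives $\hull(J)$ in the
  forward sweep and $P$ in the backward sweep, and no domain becomes
  empty since $P$ meets $J$. By~\eqref{eq:output}, $\alpha$ is not
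  bounds consistent for $c_\alpha$.\qed
\end{proof}

For division, bounds consistency is recovered by repeating the sweeps.
Call \emph{pass} a forward sweep followed by a backward sweep.

\begin{proposition}[Worst case with divisions]\label{prop:division}
  Let $C$ be an admissible constraint whose operators are gapless,
  except at $q$ nodes that are divisions $u/v$, defined for $v\neq0$. If
  passes are repeated while keeping all the domains, those of the fresh
  variables included, then $\Delta_C$ is bounds consistent after at most
  $q+1$ passes.
\end{proposition}
\begin{proof}
  Suppose that a pass ends on a box that is not bounds consistent. By
  Prop.~\ref{prop:main} and~\eqref{eq:output}, some output $\alpha$ with
  final domain $P$ has $\hull(P\cap J_\alpha)\neq P$, and $J_\alpha$ is
  not gapless. This node is a division $u/v$, and $J_\alpha$ is not an
  interval.

  The quotients with $v>0$ form an interval $J^+$, and those with $v<0$
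  an interval $J^-$. Since their union $J_\alpha$ is not an interval,
  they are nonempty and disjoint. Hence $0$ is interior to $D'[v]$ and
  $u$ cannot vanish, so $J^+$ and $J^-$ are half-lines pointing in
  opposite directions. If $P$ met both, each point of $P$ would lie in
  $J_\alpha$ or between two points of $P\cap J_\alpha$, giving
  $\hull(P\cap J_\alpha)=P$. So $P$ meets only one of them, and the
  backward sweep confines $v$ to $[0,+\infty)$ or to $(-\infty,0]$.

  Domains never grow, so this node cannot be at fault in a later pass.
  At most $q$ passes therefore end on a box that is not bounds
  consistent.\qed
\end{proof}

\subsection{Repeated Variables}

The ordering $\gamma'_C$ of~\cite{GG} is defined after repeated
variables have been renamed apart. This convention is necessary even for
directional consistency.

\begin{example}
  Consider $x+y=2x$ with $D[x]=[0,4]$ and $D[y]=[2,8]$, and let the
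  primitives $x+y=\alpha_1$ and $2x=\alpha_2$ share the variable $x$.
  After the root is revised, $\alpha_1$ and $\alpha_2$ both have the
  domain $[2,8]$. Revising $x+y=\alpha_1$ on its inputs changes nothing,
  and revising $2x=\alpha_2$ then narrows $x$ to $[1,4]$. The projection
  of $x+y=\alpha_1$ on the leaf $y$ has become $[2,7]$, whereas the
  domain of $y$ is still $[2,8]$.
\end{example}

\section{Discussion}\label{sec:discussion}

The proof in~\cite{GG} appeals to idempotence to conclude that a forward
revision need not be repeated. However, the inputs of that revision are
narrowed in the meantime, and Example~\ref{ex:division} shows that
repeating it may well have an effect. Here this step is replaced by the
explicit projection~\eqref{eq:output} and by Lemma~\ref{lem:interval},
which also accounts for rounding. The rest of the original apparatus is
then unnecessary.

The link with the greatest fixed-point becomes a one-line consequence.
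If $E$ is a bounds consistent box included in the current box $D$, then
\begin{equation*}
  E[x]=\hull(\Pi(c,E,x))\subseteq\hull(\Pi(c,D,x)),
\end{equation*}
so no revision removes any part of $E$. For an admissible constraint
with gapless operators, $D''$ is therefore the largest box included in
the initial one in which $\Delta_C$ is bounds consistent. With $p$
primitives of at most three variables each, it is reached in at most
$3p$ revisions.

Two limits are shared with~\cite{GG}. A revision must return the hull of
the projection, so libraries that compute wider enclosures are not
covered. Moreover, the consistency obtained is that of $\Delta_C$, not
that of $C$: for $(xy)^2=1$ with $D[x]=[-2,2]$ and $D[y]=[0,1]$,
HC4revise leaves the domain of $y$ unchanged, although $y\geq1/2$ in
every solution.

\begin{thebibliography}{9}

\bibitem{Apt}
K.~R. Apt.
The role of commutativity in constraint propagation algorithms.
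\emph{ACM Trans. Program. Lang. Syst.}, 22(6):1002--1036, 2000.
arXiv:cs/0012010.

\bibitem{Araya}
I.~Araya, G.~Trombettoni, and B.~Neveu.
Exploiting monotonicity in interval constraint propagation.
In \emph{Proc. AAAI 2010}. AAAI Press, 2010.

\bibitem{HC4}
F.~Benhamou, F.~Goualard, L.~Granvilliers, and J.-F. Puget.
Revising hull and box consistency.
In \emph{Proc. ICLP '99}, pages 230--244. MIT Press, 1999.

\bibitem{BenhamouOlder}
F.~Benhamou and W.~J. Older.
Applying interval arithmetic to real, integer and Boolean constraints.
\emph{J. Logic Programming}, 32(1):1--24, 1997.

\bibitem{DechterPearl}
R.~Dechter and J.~Pearl.
Network-based heuristics for constraint satisfaction problems.
\emph{Artificial Intelligence}, 34:1--38, 1987.

\bibitem{vanEmden}
M.~H. van Emden.
Computing functional and relational box consistency by structured
propagation in atomic constraint systems.
arXiv:cs/0106008, 2001.

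\bibitem{Freuder}
E.~C. Freuder.
A sufficient condition for backtrack-free search.
\emph{J. ACM}, 29(1):24--32, 1982.

\bibitem{GG}
F.~Goualard and L.~Granvilliers.
Directional consistency for continuous numerical constraints.
arXiv:cs/0406025, 2004.

\bibitem{Lhomme}
O.~Lhomme.
Consistency techniques for numeric CSPs.
In \emph{Proc. IJCAI '93}, pages 232--238, 1993.

\end{thebibliography}

\end{document}
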